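\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\N}{\mathcal N}
\newcommand{\K}{\mathcal K}
\newcommand{\I}{\mathcal I}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\C}{\mathcal C}
\newcommand{\LL}{\mathcal L}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Information structures for which stochastic programs have no duality gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider convex stochastic optimization problems in which the finitely many sigma-algebras that describe the information need not be nested. We determine all information structures for which the existence and closedness theorem of Perkki\"o [Stochastic programs without duality gaps for objectives without a lower bound, arXiv:1408.5270] remains true. They are obtained by sampling a filtration at random times, bounded by a stopping time at which optional stopping holds for every nonnegative martingale. We also characterize the strictly larger class on which the martingale lemma behind that theorem is valid. As an application, we find the exact scope of the Dalang--Morton--Willinger theorem in the form that includes closedness of the set of superhedgeable claims.
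\end{abstract}

\section{Introduction}

Fix a complete probability space $(\Omega,\F,P)$ and complete sub sigma-algebras $\F_0,\dots,\F_T$ of $\F$. No inclusions between them are assumed. The index $t$ may thus stand for a member of a team, or for a date at which part of the past has been forgotten. We study the problem
\begin{equation}\label{p}\tag{$P_u$}
\text{minimize}\quad Ef(x,u)\quad\text{over}\quad x\in\N:=\prod_{t=0}^TL^0(\Omega,\F_t,P;\R^{n_t})
\end{equation}
and its optimal value $\varphi(u)$ as a function of $u\in L^0(\Omega,\F,P;\R^m)$. Here $n_t\ge1$, $n=n_0+\dots+n_T$, and $f$ is a jointly measurable function on $\R^n\times\R^m\times\Omega$ whose $\omega$-sections are proper, lower semicontinuous and convex. A random variable with a nonintegrable positive part has expectation $+\infty$. We denote recession functions and recession cones by the superscript $\infty$, and we set
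\[
\N^\perp=\{v\in L^1(\Omega,\F,P;\R^n)\mid E[v_t\mid\F_t]=0\text{ for all }t\}.
\]

Suppose that $\varphi\not\equiv+\infty$, that
\begin{equation}\label{lb}\tag{B}
f(x,u,\omega)\ge x\cdot v(\omega)+\lambda[x\cdot v(\omega)]^++\beta(\omega)
\end{equation}
for some $\lambda>0$, $v\in\N^\perp$ and $\beta\in L^1$, and that
\begin{equation}\label{lin}\tag{L}
\{x\in\N\mid f^\infty(x,0)\le0\}\text{ is a linear space.}
\end{equation}
When $(\F_t)$ is a filtration, Perkki\"o \cite[Theorem 4]{per} proved that
\begin{equation}\label{con}\tag{C}
\begin{gathered}
\varphi\text{ is proper and lower semicontinuous on }L^0,\\
\text{every \eqref{p} has a solution, and }\varphi^\infty(u)=\inf_{x\in\N}Ef^\infty(x,u).
\end{gathered}
\end{equation}
Lower semicontinuity is what rules out a duality gap. For objectives bounded from below, existence and lower semicontinuity are due to Pennanen and Perkki\"o \cite{pp12}. The passage to \eqref{lb} rests on the \emph{zero-mean property} \cite[Lemma 2]{per}
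\begin{equation}\label{z}\tag{Z}
x\in\N,\quad v\in\N^\perp,\quad E[x\cdot v]^+<\infty\quad\Longrightarrow\quad E(x\cdot v)=0,
\end{equation}
which extends a theorem of Jacod and Shiryaev \cite{js}. The later theory \cite{ppdp,ppdual} builds on \eqref{z} as well, again for filtrations.

None of \eqref{lb}, \eqref{lin}, \eqref{con} and \eqref{z} refers to an order among the sigma-algebras. For which families $(\F_t)$ are the theorem and the lemma true? This article answers both questions, with no assumptions on the probability space.

Theorem~\ref{thm:z} shows that \eqref{z} holds if and only if the family has no \emph{escape}, a configuration that lets finitely many agents run a doubling strategy with one bet each. Our main result, Theorem~\ref{thm:main}, shows that the theorem of \cite{per} holds if and only if
\[
\F_t=\G_{\tau_t},\qquad\tau_t\le\tau.
\]
Here $(\G_k)_{k\ge0}$ is a filtration, the $\tau_t$ are arbitrary random times, and $\tau$ is a finite stopping time with $EM_\tau=EM_0$ for all nonnegative martingales $M$. The mere existence of solutions for nonnegative objectives satisfying \eqref{lin} already forces this representation. For countable partitions, the condition says that the intersection graph of the cells has no infinite path. For Gaussian information, it says that the sigma-algebras are nested.

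Earlier work on non-nested information gives sufficient conditions of a different kind. Radner \cite{rad} and Krainak, Speyer and Marcus \cite{ksm} show that stationary team decisions are optimal under integrability conditions, which take the place of \eqref{z}. Existence theorems for teams, such as those of \cite{gybl}, use compactness or coercivity together with conditions on the observation channels. That unbounded bets can defeat a common prior is familiar from the two-envelope paradox \cite{nal}; see \cite{hel,ls} for no-betting theorems on countable spaces. We are not aware of an earlier characterization of either of the two classes above.

Section~\ref{sec:z} treats \eqref{z}. Sections~\ref{sec:suf} and~\ref{sec:nec} prove the two directions of the main result. Section~\ref{sec:fin} applies it to arbitrage and optimal investment.

\section{The zero-mean property}\label{sec:z}

Sets that differ by a null set are identified throughout. In particular, a set is \emph{empty} if it is null, and two sets \emph{meet} if their intersection is not null.

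A \emph{region} is a family $A=(A_t)_{t=0}^T$ with $A_t\in\F_t$. Regions are the measurable subsets of the disjoint union $\hat\Omega$ of the spaces $(\Omega,\F_t,P)$, which carries the measure $\mu(A)=\sum_tP(A_t)$. We write $|A|=\bigcup_tA_t\subset\Omega$.

A region $S\subset A$ is \emph{saturated in $A$} if $|S|$ does not meet $|A\setminus S|$, that is, if $S_t=|S|\cap A_t$ for all $t$. The saturated subregions of $A$ form a sigma-algebra on $A$. They are the regions $A\cap C:=(A_t\cap C)_t$, where $C$ runs through the sigma-algebra
\[
\K(A)=\{C\in\F\mid C\cap A_t\in\F_t\text{ for all }t\}.
\]
One may think of $\K(A)$ as the common knowledge of the agents when agent $t$ is present only on $A_t$. It contains $|A|$, and it increases as $A$ decreases.

For $X\subset A$, let $[X]_A$ be the smallest saturated subregion of $A$ containing $X$. If $S$ is saturated in $A$ and $A'\subset A$, then $S\cap A'$ is saturated in $A'$. Hence $[X]_A$ is increasing in both $X$ and $A$. A saturated subregion of a saturated subregion of $A$ is saturated in $A$.

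An \emph{escape} is a sequence of regions $A^0\supset A^1\supset\cdots$ such that
\[
A^0\ne\emptyset,\qquad\bigcap_kA^k=\emptyset,\qquad[A^{k+1}]_{A^k}=A^k\quad\text{for all }k.
\]
The next lemma gives two ways of finding one.

\begin{lemma}\label{lem:esc}
Let $R^k$ be regions decreasing to $\emptyset$. An escape exists in each of the following cases.
\begin{enumerate}
\item[(a)] There are regions $X^k\subset R^k$ with $X^0\ne\emptyset$ and $X^k\subset[X^{k+1}]_{R^k}$.
\item[(b)] There are $H_k\in\K(R^k)$ with $H_k\subset|R^k|$, $H_0\neq\emptyset$ and $P(H_{k+1}\mid\K(R^k))>0$ on $H_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (a), the regions $A^k=[\bigcup_{j\ge k}X^j]_{R^k}$ decrease to $\emptyset$. The region $[A^{k+1}]_{A^k}$ is saturated in $R^k$ and contains $X^j$ for $j>k$. It therefore contains $X^k$, so it equals $A^k$.

In case (b), put $X^k=R^k\cap H_k$. If $C\in\K(R^k)$ and $R^k\cap C\supset X^{k+1}$, then $C\supset H_{k+1}$ and hence $C\supset H_k$. Thus (a) holds.
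\end{proof}

A \emph{fair bet of agent $t$} is a random variable $\xi$ with $E[|\xi|\mid\F_t]<\infty$ and $E[\xi\mid\F_t]=0$. The variables $x\cdot v$ with $x\in\N$ and $v\in\N^\perp$ are exactly the sums $\xi_0+\dots+\xi_T$ of fair bets. Indeed, given $\xi_t$, take $x_t=\gamma_te$ and $v_t=\xi_te/\gamma_t$, where $\gamma_t=1+E[|\xi_t|\mid\F_t]$ and $e$ is a unit vector.

\begin{theorem}\label{thm:z}
The following are equivalent.
\begin{enumerate}
\item[(a)] The zero-mean property \eqref{z} holds.
\item[(b)] If $x\in\N$, $v\in\N^\perp$ and $x\cdot v\ge0$, then $x\cdot v=0$.
\item[(c)] There is no escape.
\end{enumerate}
If $(A^k)$ is an escape, then every $\eta\in L^1$ that vanishes outside $|A^0|$ equals $x\cdot v$ for some $x\in\N$ and $v\in\N^\perp$.
\end{theorem}

\begin{proof}
Applying (a) to $-x$ gives (b). The last assertion, with $\eta=\one_{|A^0|}$, shows that (b) implies (c).

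Assume (c) and let $E[x\cdot v]^+<\infty$. Put
\[
R^k_t=\{|x_t|\ge k\},\qquad\K_k=\K(R^k),\qquad\xi^k=\sum_t\one_{R^k_t}\,x_t\cdot v_t.
\]
The difference $\xi^k-\xi^{k+1}$ is integrable. Its integral over any $C\in\K_k$ is zero, because $x_t$ is bounded on the $\F_t$-measurable set $C\cap(R^k_t\setminus R^{k+1}_t)$. Hence the variables $M_k=E[\xi^k\mid\K_k]$ are well defined in $[-\infty,\infty)$, and $M_k=E[M_{k+1}\mid\K_k]$. Moreover, $M_k$ vanishes outside $|R^k|$. Lemma~\ref{lem:esc}(b) with $H_k=\{M_k\ne0\}$ shows that $M_0=0$. Since $\xi^0=x\cdot v$, we get (a).

For the last assertion we first prove the following claim. \emph{If $[A']_A=A$ and $\eta\in L^1$ vanishes outside $|A|$, then $\eta=\eta'+\sum_t\xi_t$, where $\eta'\in L^1$ vanishes outside $|A'|$ and $\xi_t$ is a fair bet of agent $t$ that vanishes outside $A_t$.}

Let $t(j)=j\bmod(T+1)$ and $D_0=|A'|$, and define
\[
p_j=P(D_j\mid\F_{t(j)}),\qquad Q_j=A_{t(j)}\cap\{0<p_j<1\},\qquad D_{j+1}=D_j\cup Q_j.
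\]
We have $A_{t(j)}\cap D_{j+1}=A_{t(j)}\cap\{p_j>0\}\in\F_{t(j)}$. So $\bigcup_jD_j\in\K(A)$, and therefore $\bigcup_jD_j=|A|$. If $i>j$ and $t(i)=t(j)$, then $p_i=1$ on $Q_j$, so $Q_i$ and $Q_j$ are disjoint.

The operator
\[
\Lambda_j\zeta=\one_{\Omega\setminus Q_j}\,\zeta+\one_{Q_j\cap D_j}\,E[\zeta\mid\F_{t(j)}]/p_j
\]
is a contraction of $L^1$. It maps functions supported in $D_{j+1}$ to functions supported in $D_j$, and $\zeta-\Lambda_j\zeta$ is a fair bet of agent $t(j)$ supported in $Q_j$. Set
\[
\eta_j=\sum_{i\ge j}\Lambda_{j+1}\cdots\Lambda_i(\one_{D_{i+1}\setminus D_i}\eta),
\]
where the empty product is the identity. The series converges in $L^1$, the function $\eta_j$ is supported in $D_{j+1}$, and $\|\eta_j\|_1\to0$. Since $\eta_j=\one_{D_{j+1}\setminus D_j}\eta+\Lambda_{j+1}\eta_{j+1}$, telescoping gives
\[
\sum_{j\ge0}(\eta_j-\Lambda_j\eta_j)=\eta-\eta',\qquad\text{where }\eta'=\one_{D_0}\eta+\Lambda_0\eta_0.
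\]
The terms with $t(j)=t$ are supported in disjoint sets of $\F_t$, so their sum $\xi_t$ is a fair bet. This proves the claim.

Iterating the claim along an escape gives $\eta=\eta^k+\sum_t\sum_{j<k}\xi^j_t$, where $\eta^k$ vanishes outside $|A^k|$ and $\xi^j_t$ vanishes outside $A^j_t$. The sets $A^j_t\in\F_t$ decrease to $\emptyset$. Hence $\sum_j\xi^j_t$ is a fair bet of agent $t$, and these $T+1$ bets add up to $\eta$.
\end{proof}

\begin{remark}
If $\K(\hat\Omega)=\bigcap_t\F_t$ is trivial, then $\hat\Omega$ can be put in front of any escape. In that case, either \eqref{z} holds or \emph{every} integrable random variable has the form $x\cdot v$.
\end{remark}

The simplest escape is the information structure of the two-envelope paradox.

\begin{example}\label{ex:env}
Let $\Omega=\{1,2,\dots\}$ and $P(\{j\})=2^{-j}$. Let $\F_0$ and $\F_1$ be generated by the pairs $\{j,j+1\}$ with $j$ odd and with $j$ even, respectively. The sum of the variables $2^j\one_{\{j\}}-2^{j+1}\one_{\{j+1\}}$ over odd $j$ is a fair bet of agent $0$, and the sum over even $j$ is a fair bet of agent $1$. Together they pay $2\cdot\one_{\{1\}}$.
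\end{example}

On an uncountable space, infinite chains of overlapping cells need not give an escape.

\begin{example}\label{ex:rot}
Let $(y,i)$ be uniformly distributed on $\Omega=(\R/\mathbb Z)\times\{0,1\}$, let $\alpha$ be irrational, and let $\F_0=\sigma(y)$ and $\F_1=\sigma(y+i\alpha)$. The fair bets are $(-1)^ig_0(y)$ and $(-1)^ig_1(y+i\alpha)$. If their sum is nonnegative, then $g_1(y+\alpha)\le-g_0(y)\le g_1(y)$. The outer terms have the same law, so all three are equal. Thus \eqref{z} holds.

On the other hand, with $n_0=n_1=1$, the space $\{x_1-x_0\mid x\in\N\}$ is not closed in $L^0$. The equation $x_1-x_0=i$ amounts to $g(y+\alpha)=g(y)+1$, which has no measurable solution. By Rokhlin's lemma, it can be solved outside sets of arbitrarily small measure.
\end{example}

Escapes are related to the one-ended spanning forests of measured graph theory. Example~\ref{ex:rot} is the standard two-ended obstruction to such forests; see \cite[Section 2]{cgmt}.

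\section{Closedness of the value function}\label{sec:suf}

Let $(\G_k)_{k\ge0}$ be a filtration of complete sub sigma-algebras of $\F$. A \emph{random time} is a random variable $\theta$ with values in $\{0,1,\dots\}$. For such $\theta$, we set
\[
\G_\theta=\Big\{\bigcup_k\big(C_k\cap\{\theta=k\}\big)\ \Big|\ C_k\in\G_k\Big\}.
\]
The $\G_\theta$-measurable variables are the values $z_\theta$ of adapted processes $z$. We call a finite stopping time $\tau$ \emph{regular} if $EM_\tau=EM_0$ for every nonnegative martingale $M$.

The family $(\F_t)_{t=0}^T$ is a \emph{sampled filtration} if there are a filtration $(\G_k)$, a regular stopping time $\tau$ and random times $\tau_t\le\tau$ such that $\F_t=\G_{\tau_t}$ for all $t$. The $\tau_t$ need not be stopping times.

\begin{example}
Let $(\mathcal H_t)_{t\ge0}$ be a filtration, and let $\F_t=\mathcal H_t\vee\sigma(\theta_t)$ for private signals $\theta_t$ with values in $\{0,\dots,d-1\}$. This is a sampled filtration, with $\G_k=\mathcal H_{\lfloor k/d\rfloor}$, $\tau_t=dt+\theta_t$ and $\tau=d(T+1)$.
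\end{example}

Regularity permits backward induction from an unbounded horizon, in the following form.

\begin{lemma}\label{lem:reg}
A finite stopping time $\tau$ is regular if and only if $H_0=\emptyset$ for every sequence $H_k\in\G_k$ such that
\begin{equation}\label{eq:H}
H_k\subset\{\tau\ge k\}\quad\text{and}\quad P(H_{k+1}\mid\G_k)>0\text{ on }H_k.
\end{equation}
Any such sequence satisfies $H_k\subset\{\tau>k\}$.
\end{lemma}

\begin{proof}
The last statement holds because $H_{k+1}\subset\{\tau>k\}\in\G_k$. Given \eqref{eq:H}, the recursion $M_0=\one_{H_0}$, $M_{k+1}=M_k\one_{H_{k+1}}/P(H_{k+1}\mid\G_k)$, with $0/0=0$, defines a nonnegative martingale with $M_\tau=0$. So regularity implies $H_0=\emptyset$.

Conversely, let $M$ be a nonnegative martingale. By Fatou's lemma, $M_\tau$ is integrable. The martingale $M'_k=M_{k\wedge\tau}-E[M_\tau\mid\G_k]$ vanishes on $\{\tau\le k\}$, so the sets $H_k=\{M'_k\ne0\}$ satisfy \eqref{eq:H}. Hence $M_0'=0$.
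\end{proof}

We use two standard facts. First, a sequence of random vectors that is bounded in $L^1$, or bounded almost surely, has almost surely convergent forward convex combinations. This follows from Koml\'os' theorem, in the second case after a change of measure. Second, an almost surely bounded sequence of $\G_k$-measurable vectors converges along a $\G_k$-measurable random subsequence \cite[Lemma 2]{ks1}.

The proof of the next lemma adapts the orthogonalization and normalization arguments that \cite{sch,ks1,pen,pp12} use for filtrations.

\begin{lemma}\label{lem:bdd}
Let $(\F_t)$ be a sampled filtration. Let $C(\omega)\subset\R^n$ be nonempty closed convex sets such that $\LL=\{x\in\N\mid x\in C^\infty\text{ a.s.}\}$ is a linear space. If $x^\nu\in\N$ and $x^\nu\in C$ almost surely, then there are $\ell^\nu\in\LL$ with $\sup_\nu|x^\nu-\ell^\nu|<\infty$ almost surely.
\end{lemma}

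\begin{proof}
For $x\in\N$, let $\pi_kx$ be the $\G_k$-measurable vector whose $t$-th component equals $x_t$ on $\{\tau_t=k\}$ and vanishes on $\{P(\tau_t=k\mid\G_k)=0\}$. A set of $\G_k$ that does not meet $\{\tau_t=k\}$ does not meet $\{P(\tau_t=k\mid\G_k)>0\}$ either. Hence $\pi_kx$ is unique, and the linear map $\pi_k$ preserves almost sure convergence. Put
\[
\N_k=\{x\in\N\mid x_t=0\text{ on }\{\tau_t<k\}\text{ for all }t\},\qquad\LL_k=\LL\cap\N_k.
\]
Elements of $\N_k$ vanish on $\{\tau<k\}$, and elements of $\LL$ take values in the subspace $C^\infty\cap(-C^\infty)$. Both $\N_k$ and $\LL_k$ are stable under multiplication by $\G_k$-measurable scalars and under pasting along countable $\G_k$-measurable partitions. On $\N_k$, these operations commute with every $\pi_j$.

\emph{Reduction.} Call $x\in\N$ \emph{reduced} if $\pi_kx\cdot\pi_k\ell=0$ almost surely for all $k$ and all $\ell\in\LL_k$. By exhaustion, $\pi_k\LL_k$ has an element with the largest support. Normalize it, and repeat among the elements orthogonal to those already chosen. After $n$ steps we have $e_1,\dots,e_n$ such that $z\mapsto\sum_i(z\cdot e_i)e_i$ is an orthogonal projection of $L^0(\G_k;\R^n)$ onto $\pi_k\LL_k$.

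Given $x$, we can thus choose $\ell_k\in\LL_k$ recursively so that $\pi_k(x-\ell_0-\dots-\ell_k)$ is orthogonal to $\pi_k\LL_k$. Almost surely, the sum $\ell=\sum_k\ell_k$ has finitely many nonzero terms. It belongs to $\LL$, and $x-\ell$ is reduced.

Call a sequence $(x^\nu)$ \emph{tame} if $\sup_\nu\operatorname{dist}(x^\nu,C)<\infty$ almost surely. Tameness is preserved if we add elements of $\LL$, add an almost surely bounded sequence, or multiply by $[0,1]$-valued random variables. It suffices to prove that reduced tame sequences are almost surely bounded.

\emph{Induction.} Let $\Omega\setminus H_k$ be the largest set of $\G_k$ on which every reduced tame sequence in $\N_k$ is almost surely bounded. Then $H_k\subset\{\tau\ge k\}$. By Lemma~\ref{lem:reg}, it is enough to show that a reduced tame sequence $(x^\nu)$ in $\N_k$ is bounded on $D=\{P(H_{k+1}\mid\G_k)=0\}$.

Let $\alpha^\nu=1/\max\{1,|\pi_kx^\nu|\}$. The strategies $(\one_{\{\tau_t>k\}}\alpha^\nu x^\nu_t)_t$ are within distance $1$ of $\alpha^\nu x^\nu$. They form a reduced tame sequence in $\N_{k+1}$. Since $D$ does not meet $H_{k+1}$, the sequence $(\alpha^\nu x^\nu)$ is bounded on $D$.

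It remains to see that $D'=D\cap\{\inf_\nu\alpha^\nu=0\}$ is empty. After passing to a $\G_k$-measurable random subsequence, we have $\alpha^\nu\to0$ and $\alpha^\nu\pi_kx^\nu\to z$ on $D'$, where $|z|=1$. The sequence $\one_{D'}\alpha^\nu x^\nu\in\N_k$ is almost surely bounded, and its cluster points lie in $C^\infty$ by \cite[Theorem 8.2]{roc}. Suitable forward convex combinations therefore converge to some $\ell\in\LL_k$. But $\pi_k\ell=\one_{D'}z$ is a limit of vectors orthogonal to $\pi_k\LL_k$. So it is zero, and $D'=\emptyset$.
\end{proof}

An escape rules out existence of solutions under \eqref{lin}, even for nonnegative objectives.

\begin{lemma}\label{lem:nosol}
If there is an escape, then for $n_0=\dots=n_T=1$ there is an $f\ge0$, independent of $u$, that satisfies \eqref{lin} and whose infimum is zero but not attained.
\end{lemma}

\begin{proof}
Let $(A^k)$ be an escape. Put $\kappa_t=k$ on $A^k_t\setminus A^{k+1}_t$ and $\kappa_t=-1$ outside $A^0_t$. Define the closed convex set $C(\omega)$ by the constraints
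\[
x_t=0\ \text{ if }\kappa_t=-1,\qquad x_s=x_t\ \text{ if }\kappa_s=\kappa_t,\qquad x_s^2\le x_t\ \text{ if }0\le\kappa_s<\kappa_t.
\]
Let $f=\sum_t\one_{A^0_t}e^{-x_t}$ on $C$ and $f=+\infty$ elsewhere.

If $x\in\N$ and $f^\infty(x)\le0$, then $x\in C^\infty$. So $x$ satisfies the equality constraints, and $x_s=0$ whenever $0\le\kappa_s<\kappa_t$ for some $t$. The region $(\{x_t\ne0,\ \kappa_t=k\})_t$ is thus saturated in $A^k$. It does not meet $A^{k+1}$, so it is empty. Hence $x=0$, and \eqref{lin} holds.

For $j\ge1$, the strategy $x_t=\one_{A^0_t}\,j^{2^{\kappa_t}}$ has cost at most $\mu(A^0)e^{-j}$. No strategy has cost zero.
\end{proof}

\begin{theorem}\label{thm:suf}
Let $(\F_t)$ be a sampled filtration. Then \eqref{z} holds. If $f$ satisfies \eqref{lb} and \eqref{lin} and $\varphi\not\equiv+\infty$, then \eqref{con} holds.
\end{theorem}

\begin{proof}
Assume first that $f\ge\beta\in L^1$. Let $u^\nu\to u$ almost surely, and let $x^\nu\in\N$ satisfy $Ef(x^\nu,u^\nu)\le a+1/\nu$, where $a\in\R$. We show that $Ef(x,u)\le a$ for some $x\in\N$. This gives both attainment and lower semicontinuity.

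The variables $f(x^\nu,u^\nu)$ are bounded in $L^1$. After passing to forward convex combinations, we have $f(x^\nu,u^\nu)\le\gamma^\nu\to\gamma$ almost surely, where $E\gamma\le a$ by Fatou's lemma. Put $\rho=\sup_\nu(|u^\nu|+|\gamma^\nu|)$ and
\[
C=\{x\in\R^n\mid f(x,u')\le\rho\text{ for some }u'\text{ with }|u'|\le\rho\}.
\]
By \cite[Theorems 8.7 and 9.1]{roc}, $C$ is closed and $C^\infty=\{x\mid f^\infty(x,0)\le0\}$. Lemma~\ref{lem:bdd} applies, and subtracting $\ell^\nu$ from $x^\nu$ does not change the value of $f$. We may therefore assume that $(x^\nu)$ is almost surely bounded. Further forward convex combinations converge to some $x\in\N$, and $f(x,u)\le\gamma$.

For the recession formula, fix $(\bar x,\bar u)$ with $Ef(\bar x,\bar u)<\infty$. The inequality
\[
f(\bar x+rx,\bar u+ru)\le f(\bar x,\bar u)+rf^\infty(x,u),\qquad r>0,
\]
gives $\varphi^\infty(u)\le\inf_xEf^\infty(x,u)$. Now define $\hat f(x,u,\alpha)$ as $\alpha f(x/\alpha,u/\alpha)$ for $0<\alpha\le1$, as $f^\infty(x,u)$ for $\alpha=0$, and as $+\infty$ otherwise. By \cite[Corollary 8.5.2]{roc}, it is proper, lower semicontinuous and convex. Moreover, $\hat f\ge-|\beta|$ and $\hat f^\infty(x,0,0)=f^\infty(x,0)$. Its value function is thus lower semicontinuous in $(u,\alpha)$. Evaluating it at $(u+\alpha\bar u,\alpha)$ gives
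\[
\inf_{x\in\N}Ef^\infty(x,u)\le\lim_{\alpha\searrow0}\alpha\varphi(\bar u+u/\alpha)=\varphi^\infty(u).
\]

This proves \eqref{con} for objectives bounded from below. By Lemma~\ref{lem:nosol} there is no escape, so \eqref{z} holds by Theorem~\ref{thm:z}.

The general case now follows by the argument of \cite[Theorem 4]{per}. Let $g=f-x\cdot v$, so that $g\ge\lambda[x\cdot v]^++\beta$, and let $x\in\N$. If $f^\infty(x,0)\le0$ or $g^\infty(x,0)\le0$, then $x\cdot v\le0$, and \eqref{z} gives $x\cdot v=0$. Thus $g$ satisfies \eqref{lin}. If any of $Ef$, $Eg$, $Ef^\infty$ and $Eg^\infty$ is less than $+\infty$ at $(x,u)$, then $[x\cdot v]^+$ is integrable, so $x\cdot v$ is integrable with mean zero. Hence $Ef=Eg$ and $Ef^\infty=Eg^\infty$, and the first part applies to $g$.
\end{proof}

In \cite[Theorem 5]{per}, closedness on decomposable locally convex spaces is derived from \eqref{con} without using the filtration. That result, and the resulting dual representation of $\varphi$, therefore carry over to sampled filtrations.

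\section{Necessity of a sampled filtration}\label{sec:nec}

To prove the converse, we have to construct a filtration from the sigma-algebras $\F_t$. We will repeatedly remove a region on which the agents know only what is common knowledge among those who remain. This is a measurable counterpart of R.~Schmidt's decomposition of graphs without infinite paths \cite{rsch}.

Let $\I\subset\mathcal H$ be sigma-algebras on a space with a finite measure $\mu$. A set $B\in\mathcal H$ is an \emph{atom of $\mathcal H$ over $\I$} if $\mathcal H$ and $\I$ have the same trace on $B$. We use \emph{Maharam's lemma} \cite[331B]{fre}: if $W\in\mathcal H$ contains no nonempty atom of $\mathcal H$ over $\I$ and $0<\epsilon<1$, then some $W'\subset W$ in $\mathcal H$ satisfies
\[
\mu(W'\cap U)=\epsilon\,\mu(W\cap U)\quad\text{for all }U\in\I.
\]

\begin{lemma}\label{lem:thin}
Let $\A$ and $\B$ be sub sigma-algebras in a probability space. Assume that there is no nonempty event on which the trace of $\B$ is contained in that of $\A$. Then $\B$ contains sets of arbitrarily small probability that meet every nonempty set of $\A$.
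\end{lemma}

\begin{proof}
There is no nonempty atom of $\A\vee\B$ over $\A$. For each $j$, Maharam's lemma gives a partition into $j$ sets of $\A\vee\B$, each with conditional probability $1/j$ given $\A$. All these sets belong to $\A\vee\sigma(Y)$ for a single $\B$-measurable $Y$ with values in $[0,1)$.

Let $a$ be $\A$-measurable. On $\{Y=a\}$, each set of the partitions agrees with a set of $\A$. It follows that $P(Y=a\mid\A)\le1/j$ for all $j$, so $P(Y=a)=0$. Taking for $a$ the conditional quantiles of rational order, we see that the conditional law $q$ of $Y$ given $\A$ is almost surely atomless.

Fix $\epsilon\in(0,1)$. For $j\ge1$, choose $m_j$ with $(1-\epsilon2^{-j})^{m_j}\le2^{-j}$. Choose also a partition of $[0,1)$ into finitely many intervals, so fine that $q$ charges at least $m_j$ of them with probability at least $1-2^{-j}$. On an auxiliary probability space, retain each interval of the $j$-th partition independently with probability $\epsilon2^{-j}$. Let $J$ be the union of all retained intervals, over all $j$.

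The mean of $P(Y\in J)$ is at most $\epsilon$. The mean of $P(q(J)=0)$ is at most $2^{1-j}$ for every $j$, so it is zero. Some realization of $J$ thus has $P(Y\in J)\le\epsilon$ and $q(J)>0$ almost surely.
\end{proof}

Let $\I$ be a sigma-algebra of subregions of a region $A$. A \emph{root} for $\I$ is a region $B\subset A$ all of whose subregions have the form $B\cap U$ with $U\in\I$. A \emph{base} for $\I$ is a root that meets every nonempty member of $\I$. A countable union of roots lying in disjoint members of $\I$ is a root. By exhaustion, a base exists as soon as every nonempty member of $\I$ contains a nonempty root. When $\I$ consists of the saturated subregions, we speak of roots and bases \emph{of $A$}.

We say that \emph{ranges are closed} if, for $n_0=\dots=n_T=1$ and every random matrix $a$ with $T+1$ columns, the space $\{ax\mid x\in\N\}$ is closed in $L^0$. For stochastic integrals along a filtration, this property goes back to Stricker \cite{str}. Its use in Step 1 below follows K.~Schmidt's link between coboundaries and asymptotically invariant sets \cite{ksch}.

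\begin{lemma}\label{lem:base}
If ranges are closed and there is no escape, then every region has a base.
\end{lemma}

\begin{proof}
Fix a region $A$. A \emph{link system} is a family $\Gamma$ of events $\Gamma_{st}=\Gamma_{ts}\subset A_s\cap A_t$. It defines the sigma-algebra
\[
\I(\Gamma)=\{U\subset A\mid U_s\cap\Gamma_{st}=U_t\cap\Gamma_{st}\text{ for all }s,t\}
\]
of subregions of $A$. A saturated subregion of a member of $\I(\Gamma)$ is again in $\I(\Gamma)$. Call $\Gamma$ \emph{good} if $\I(\Gamma)$ has a base. The empty link system is good, with base $A$.

\emph{Step 1: the union $\Gamma$ of an increasing sequence of good systems $\Gamma^k$ is good.} Let $U\in\I(\Gamma)$ be nonempty. Suppose that, for some $k$, it contains a nonempty atom $K$ of $\I(\Gamma^k)$ over $\I(\Gamma)$. The intersection of $K$ with a base for $\I(\Gamma^k)$ is then a nonempty root for $\I(\Gamma)$ inside $U$, as required.

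Otherwise, Maharam's lemma gives $U^k\subset U$ in $\I(\Gamma^k)$ with
\begin{equation}\label{eq:half}
\mu(U^k\cap U')=\tfrac12\mu(U\cap U')\quad\text{for all }U'\in\I(\Gamma).
\end{equation}
With $n_t=1$ we have $\N=L^0(\hat\Omega,\mu)$. Consider the operator
\[
\nabla x=\big(\one_{\Gamma_{st}}(x_s-x_t)\big)_{s,t}
\]
and the strategies $x^k=\one_{U^k}$. Since $\nabla x^k$ vanishes outside $\bigcup_{s,t}(\Gamma_{st}\setminus\Gamma^k_{st})$, it tends to zero in probability. The range of $\nabla$ is closed. By the open mapping theorem for complete metrizable vector spaces, there are $z^k\in\ker\nabla$ with $x^k-z^k\to0$ in measure. On $A$, the function $z^k$ is $\I(\Gamma)$-measurable. So \eqref{eq:half} gives $\mu(|x^k-z^k|\ge1/2)\ge\mu(U)/2$, a contradiction.

By Step 1 and exhaustion with respect to $\sum_{s,t}P(\Gamma_{st})$, there is a maximal good system $\Gamma$. Write $\I=\I(\Gamma)$ and let $B$ be a base for $\I$. It suffices to show that every member of $\I$ is saturated in $A$. Suppose that $S\in\I$ is not. Then, for some $s\ne t$, the event
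\[
H=S_s\cap(A_t\setminus S_t)
\]
is nonempty. It does not meet $\Gamma_{st}$. Consider the following sigma-algebras on $H$:
\[
\A=\{U_s\cap H\mid U\in\I\},\qquad\B=\{U_t\cap H\mid U\in\I\}.
\]

\emph{Step 2: $\A$ and $\B$ are not nested on any nonempty event $D\subset H$.} Suppose they are. Interchanging $(s,S)$ and $(t,A\setminus S)$ if necessary, we may assume that the trace of $\B$ on $D$ is contained in that of $\A$. Form $\Gamma'$ by adding $D$ to $\Gamma_{st}$ and $\Gamma_{ts}$. Let $K\subset S$ be the smallest member of $\I$ with $K_s\supset D$. We show that $B\setminus K$ is a base for $\I(\Gamma')$, which contradicts maximality.

A subregion of $B\setminus K$ has the form $B\cap U$, where $U\in\I$ is disjoint from $K$. Choose $U'\subset K$ in $\I$ with $U'_s\cap D=U_t\cap D$. Neither $U_s$ nor $U'_t$ meets $D$, so $U\cup U'\in\I(\Gamma')$. Its trace on $B\setminus K$ is $B\cap U$. Thus $B\setminus K$ is a root.

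Next, let $U\in\I(\Gamma')$ be disjoint from $B\setminus K$. Then $U\setminus K\in\I$ does not meet $B$, so $U\subset K\subset S$. Hence $U_s\cap D=U_t\cap D=\emptyset$, and the minimality of $K$ gives $U=\emptyset$.

\emph{Step 3: there is an escape.} For $r\in\{s,t\}$, let $K^r$ be the smallest member of $\I$ whose $r$-th component contains $H$. By minimality, $\mu$ is absolutely continuous with respect to $U\mapsto P(U_r\cap H)$ on the members of $\I$ inside $K^r$. Step 2 and Lemma~\ref{lem:thin} therefore give $X^k\in\I$ with $\mu(X^k)\le2^{-k}$ such that
\begin{itemize}
\item for even $k$, $X^k\subset K^s$ and $X^k_s$ meets every nonempty set of $\B$;
\item for odd $k$, $X^k\subset K^t$ and $X^k_t$ meets every nonempty set of $\A$.
\end{itemize}
The regions $R^k=\bigcup_{j\ge k}X^j\in\I$ decrease to $\emptyset$. The region $U=X^k\setminus[X^{k+1}]_{R^k}$ belongs to $\I$, and $|U|$ does not meet $|X^{k+1}|$. If $k$ is even, the set $U_s\cap H\in\A$ is thus empty, so $U=\emptyset$. The odd case is symmetric. Lemma~\ref{lem:esc}(a) now gives an escape, contrary to our assumption.
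\end{proof}

The next lemma says that a connection starting from a root needs only a small part of any region that contains no roots.

\begin{lemma}\label{lem:path}
Let $W\subset A$ be regions such that $W$ contains no nonempty root of $A$. Let $X,Y\subset A\setminus W$, where $X$ is a root of $A$ and $X\subset[Y]_A$. For every $\epsilon>0$, there is a $W'\subset W$ with $\mu(W')\le\epsilon$ and $X\subset[Y]_{(A\setminus W)\cup W'}$.
\end{lemma}

\begin{proof}
For $Z\subset A$, define the region $N(Z)\supset Z$ by
\[
N(Z)_t=A_t\cap\{P(|Z|\mid\F_t)>0\}.
\]
The map $N$ preserves countable unions. For $Z,Z'\subset A$, the region $Z$ meets $N(Z')$ if and only if $|Z|$ meets $|Z'|$, which is a symmetric relation. It follows that $\bigcup_iN^i(Y)$ is saturated in $A$, so it contains $X$. It also follows that $Z\subset N(Z')$ implies
\begin{equation}\label{eq:N}
Z\subset N\big(Z'\cap N(Z)\big)\qquad\text{and}\qquad Z\subset[Z']_R\ \text{ for every }R\supset Z\cup Z'.
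\end{equation}

Fix $i\ge1$ and let $Z^0=X\cap N^i(Y)$. Given $Z^j\subset N^{i-j}(Y)$ with $j<i$, put $Z'=N(Z^j)\cap N^{i-j-1}(Y)$. By \eqref{eq:N}, $Z^j\subset[Z']_A$. Maharam's lemma allows us to shrink $Z'\cap W$ without changing its saturation in $A$. We obtain $Z^{j+1}\subset Z'$ with
\[
Z^j\subset[Z^{j+1}]_A,\qquad\mu(Z^{j+1}\cap W)\le\epsilon2^{-i}/i.
\]
In the end, $Z^i\subset Y$ and $Z^0\subset[Z^i]_A$.

Let $W'$ be the union of the regions $Z^j\cap W$ over all $j$ and $i$, and let $R=(A\setminus W)\cup W'$. Then $\mu(W')\le\epsilon$. Fix $i$ again. Since $Z^{j+1}\subset N(Z^j)$, \eqref{eq:N} gives $Z^i\subset[Z^0]_R$.

As $X$ is a root, we have $Z^0\setminus[Z^i]_R=Z^0\cap S$ for some $S$ saturated in $A$. The region $S\cap[Z^i]_R$ is saturated in $R$ and does not meet $Z^0$. So it does not meet $Z^i\subset[Z^0]_R$. Thus $S$ does not meet $Z^i$, and hence it does not meet $Z^0\subset[Z^i]_A$. This shows that $X\cap N^i(Y)\subset[Y]_R$ for every $i$.
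\end{proof}

\begin{lemma}\label{lem:sample}
If every region has a base and there is no escape, then $(\F_t)$ is a sampled filtration.
\end{lemma}

\begin{proof}
If $B'$ is a root and $B$ is a base of $A$, then $B'\cup(B\setminus[B']_A)$ is a base of $A$. Starting from $A^0=\hat\Omega$, we can therefore choose a base $B^k$ of $A^k$ whose measure is at least half the measure of every root of $A^k$, and set $A^{k+1}=A^k\setminus B^k$.

We claim that $W=\bigcap_kA^k$ is empty. A root $B\subset W$ of some $A^k$ is a root of every later $A^j$. Since the $B^j$ are disjoint, $\mu(B)\le2\mu(B^j)\to0$. So $W$ contains no nonempty root of any $A^k$.

Suppose that $W\ne\emptyset$ and let $X^k=B^k\cap[W]_{A^k}$. Because $B^k$ is a base, $[X^k]_{A^k}=[W]_{A^k}$. In particular, $X^0\ne\emptyset$ and $W\subset[X^{k+1}]_{A^{k+1}}$, so $X^k\subset[X^{k+1}]_{A^k}$. Lemma~\ref{lem:path} gives $W^k\subset W$ with $\mu(W^k)\le2^{-k}$ such that $X^k\subset[X^{k+1}]_{R^k}$, where
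\[
R^k=(A^k\setminus W)\cup\bigcup_{j\ge k}W^j.
\]
These regions decrease to $\emptyset$, so Lemma~\ref{lem:esc}(a) gives an escape. This contradiction proves the claim.

The $B^k$ thus partition $\hat\Omega$. Define
\[
\G_k=\K(A^k),\qquad\tau_t=k\text{ on }B^k_t,\qquad\tau=1+\max_t\tau_t.
\]
If $C\in\G_k$, then $C\cap B^k_t\in\F_t$. Since $B^k$ is a root of $A^k$, every $\F_t$-measurable subset of $B^k_t$ has this form. Hence $\F_t=\G_{\tau_t}$. Finally, $\{\tau>k\}=|A^k|\in\G_k$, so $\tau$ is a finite stopping time. It is regular by Lemmas~\ref{lem:reg} and~\ref{lem:esc}(b).
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For complete sub sigma-algebras $\F_0,\dots,\F_T$ of $\F$, the following are equivalent.
\begin{enumerate}
\item[(a)] In all dimensions, \eqref{con} holds whenever $f$ satisfies \eqref{lb} and \eqref{lin} and $\varphi\not\equiv+\infty$.
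\item[(b)] For $n_0=\dots=n_T=1$, the infimum is attained whenever $f$ is nonnegative, independent of $u$ and satisfies \eqref{lin}.
\item[(c)] The zero-mean property \eqref{z} holds and ranges are closed.
\item[(d)] $(\F_t)_{t=0}^T$ is a sampled filtration.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (a) implies (b). Assume (b). By Lemma~\ref{lem:nosol} and Theorem~\ref{thm:z}, \eqref{z} holds. If $w$ is in the closure of $\{ax\mid x\in\N\}$, choose $x^\nu\in\N$ with $ax^\nu\to w$ almost surely. The integrand
\[
f(x)=\frac{|ax-w|}{1+\sup_\nu|ax^\nu-w|}
\]
satisfies \eqref{lin}, and its infimum is zero by dominated convergence. A minimizer solves $ax=w$. Thus (c) holds.

By Theorem~\ref{thm:z} and Lemmas~\ref{lem:base} and~\ref{lem:sample}, (c) implies (d). By Theorem~\ref{thm:suf}, (d) implies (a).
\end{proof}

Example~\ref{ex:rot} shows that \eqref{z} alone is strictly weaker than these conditions. In two standard classes of models, however, the difference disappears.

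\begin{corollary}\label{cor:count}
Let each $\F_t$ be generated by a countable partition into nonempty cells. Form the graph whose vertices are the cells of all $T+1$ partitions, two cells being adjacent if they meet. Then \eqref{z} and the conditions of Theorem~\ref{thm:main} are all equivalent to the absence of an infinite simple path in this graph.
\end{corollary}

\begin{proof}
A region is a set of vertices, and its saturated subregions are the unions of its connected components. Choosing one vertex from each component gives a base. By Theorems~\ref{thm:z} and~\ref{thm:suf} and Lemma~\ref{lem:sample}, all the conditions are equivalent to the absence of an escape.

The tails of an infinite simple path form an escape. Conversely, given an escape, walk within $A^0$ to $A^1$, then within $A^1$ to $A^2$, and so on. This walk is infinite and visits each vertex finitely often, so it contains an infinite simple path.
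\end{proof}

\begin{corollary}
Let each $\F_t$ be generated by a closed subspace $\mathsf H_t$ of a Hilbert space of centered jointly Gaussian variables. Then \eqref{z} and the conditions of Theorem~\ref{thm:main} are all equivalent to the $\F_t$ being totally ordered by inclusion.
\end{corollary}

\begin{proof}
A totally ordered family is a filtration after relabeling. Suppose instead that neither of $\mathsf H_s$ and $\mathsf H_t$ contains the other. A variable in $\mathsf H_t\setminus\mathsf H_s$ has a nondegenerate Gaussian law given $\F_s$. It therefore agrees with no $\F_s$-measurable variable on a nonempty event. The same is true with $s$ and $t$ interchanged, so $\F_s$ and $\F_t$ are not nested on any nonempty event. Step 3 in the proof of Lemma~\ref{lem:base}, with $A=\hat\Omega$, $H=\Omega$ and the empty link system, gives an escape.
\end{proof}

\begin{remark}
Bounded stopping times $\tau$ do not suffice in Theorem~\ref{thm:main}. In the setting of Corollary~\ref{cor:count}, label each cell of $\F_t$ by the value of $\tau_t$ on it. A set of $\G_k$ contains either all or none of the cells of a simple path whose labels are at least $k$. Such a path thus has at most $T+1$ cells with label $k$. By backward induction, a bound on $\tau$ bounds the lengths of all simple paths. A disjoint union of longer and longer finite pieces of Example~\ref{ex:env} is therefore a sampled filtration that requires an unbounded $\tau$.
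\end{remark}

\section{Application to mathematical finance}\label{sec:fin}

Consider $T+1$ traders who share an account. Trader $t$ knows $\F_t$ and takes a position $x_t$ in assets with excess returns $r_t$, so that the total gain is $x\cdot r$. The classical model has a filtration and $r_t=s_{t+1}-s_t$ for a price process $s$. We allow the returns to depend on noise that no trader observes. A \emph{market} is thus a choice of dimensions $n_t$ and of an $\R^n$-valued random vector $r$ on $\Omega\times[0,1]$. We write $P$ also for the product of $P$ with Lebesgue measure.

The no-arbitrage condition and the set of claims that can be superhedged at zero cost are
\begin{gather}
x\in\N,\ x\cdot r\ge0\quad\Longrightarrow\quad x\cdot r=0,\label{na}\tag{NA}\\
\C=\{u\in L^0\mid u\le x\cdot r\text{ for some }x\in\N\}.\notag
\end{gather}
A probability $Q\ll P$ is a \emph{martingale measure} if $r$ is $Q$-integrable and $E^Q[r_t\mid\F_t]=0$ for all $t$, that is, if $\frac{dQ}{dP}r\in\N^\perp$.

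In the classical model, the theorem of Dalang, Morton and Willinger \cite{dmw}, in the form given in \cite{ks1}, states the equivalence of the following conditions:
\begin{enumerate}
\item[(i)] \eqref{na} holds;
\item[(ii)] \eqref{na} holds and $\C$ is closed in $L^0$;
\item[(iii)] there is a martingale measure equivalent to $P$.
\end{enumerate}
Kabanov and Stricker \cite{ks6} extended it to filtrations to which the prices need not be adapted. The next theorem shows how far such extensions can go.

\begin{theorem}\label{thm:dmw}
Conditions (i)--(iii) are equivalent in every market if and only if $(\F_t)_{t=0}^T$ is a sampled filtration.
\end{theorem}

\begin{proof}
A sampled filtration remains one on the product space. Under \eqref{na}, the integrand that equals $0$ if $u\le x\cdot r$ and $+\infty$ otherwise satisfies \eqref{lin}. So (i) implies (ii) by Theorem~\ref{thm:suf}.

Assume (ii), and choose $P'\sim P$ under which $r$ is integrable. The closed convex cone $\C\cap L^1(P')$ contains $-L^1_+$ and intersects $L^1_+$ only at zero. By the Kreps--Yan theorem (see \cite{ks1}), there is a $Q\sim P'$ with bounded density under which all elements of this cone have nonpositive mean. Testing with $\pm x\cdot r$ for bounded $x\in\N$ gives (iii). Finally, (iii) implies (i) by \eqref{z} with $v=\frac{dQ}{dP}r$.

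Conversely, assume the equivalence in every market. For $r=v\in\N^\perp$, the measure $P$ is a martingale measure, so \eqref{na} holds. By Theorem~\ref{thm:z}, this gives \eqref{z}.

Now let $a$ be a random $d\times(T+1)$ matrix on $\Omega$. Let $e$ be a function on $[0,1]$ that is uniformly distributed over the $2d$ signed coordinate vectors of $\R^d$, and put $r=a^\top e$. For $x\in\N$ and a random vector $w$ on $\Omega$, the inequality $e\cdot w\le x\cdot r$ holds almost surely if and only if $w=ax$. Hence \eqref{na} holds, and the closedness of $\C$ implies that of $\{ax\mid x\in\N\}$. Theorem~\ref{thm:main} completes the proof.
\end{proof}

The existence result for optimal investment in \cite[Theorem 7 and Remark 2]{per} extends in the same way. Let $V:\R\to\R$ be a convex, nondecreasing and nonconstant loss function with $V(0)=0$, and let $V^*$ be its conjugate.

\begin{corollary}
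Let $(\F_t)$ be a sampled filtration and assume \eqref{na}. Suppose that the density $y$ of some martingale measure $Q$ satisfies $EV^*(\lambda_iy)<\infty$ for two numbers $0<\lambda_1<\lambda_2$. Then $EV(u-x\cdot r)$ attains its infimum over $x\in\N$ for every $Q$-integrable liability $u$.
\end{corollary}

\begin{proof}
We may assume that the infimum is less than $+\infty$. For $f(x)=V(u-x\cdot r)$, the inequality $f^\infty(x)\le0$ means that $x\cdot r\ge0$, so \eqref{na} gives \eqref{lin}. Fenchel's inequality gives
\[
f(x)\ge\lambda_iy(u-x\cdot r)-V^*(\lambda_iy),\qquad i=1,2.
\]
Hence \eqref{lb} holds with $v=-\lambda_1yr$ and $\lambda=\lambda_2/\lambda_1-1$, and Theorem~\ref{thm:suf} applies.
\end{proof}

The necessity part of Theorem~\ref{thm:dmw} uses condition (ii). We do not know whether the equivalence of (i) and (iii) in every market is by itself enough to force a sampled filtration. It is enough for countable partitions and for Gaussian information, since it implies \eqref{z}.

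\end{document}
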